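# Limits of entry formulas for global error bounds of extended vertical linear complementarity problems with Dashnic–Zusmanovich and Dashnic–Zusmanovich-B blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for the extended vertical linear complementarity problem are usually formulas in the matrix entries that majorize $\alpha$, the best infinity-norm error constant valid for all source vectors. We study how accurate such formulas can be. They may have any length and may use arbitrary real functions, inverses and limits, but they must treat the indices symmetrically and use at most $cn$ index symbols, where $n$ is the order and $c>0$ is an absolute constant. For all large $n$ and all $\delta\in(0,1)$, we construct two pairs of strictly diagonally dominant blocks with margin $\delta$ on which all these formulas agree, although $\alpha=1/\delta$ for one pair and $\alpha\le304$ for the other. No complexity assumption is needed. Similar results hold for $B$-matrices, and for the row W-property of two Dashnic–Zusmanovich (*DZ*) or two Dashnic–Zusmanovich-B (*DZ-B*) blocks. In contrast, for the ordinary linear complementarity problem with a *DZ* matrix of positive diagonal, we give a formula between $\alpha$ and $7\alpha^2$. For two-level Toeplitz blocks, boundedness of $\alpha$ as the grid grows is undecidable.

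**MSC:** 90C33; 65G50; 15A60; 68Q17; 68Q19

**Keywords:** Dashnic–Zusmanovich matrices; Dashnic–Zusmanovich-B matrices; Error bound; Extended vertical linear complementarity problem; Row W-property

## 1 Introduction

Let $M=(M_0,\dots,M_k)$ with $M_l\in\mathbb R^{n\times n}$, and let $q=(q_0,\dots,q_k)$ with $q_l\in\mathbb R^n$. The extended vertical linear complementarity problem EVLCP$(M,q)$ asks for a zero of
$$r(x)=\min(M_0x+q_0,\dots,M_kx+q_k),$$
where the minimum is taken componentwise. The case $M=(I,A)$, $q_0=0$ is the linear complementarity problem (LCP).

Gowda and Sznajder [3, 4] showed that a unique solution $x^*$ exists for every $q$ exactly when $M$ has the row W-property. Extending work of Chen and Xiang [5], Zhang, Chen and Xiu [2] proved that then $\|x-x^*\|_\infty\le\alpha(M)\|r(x)\|_\infty$; see also [6]. Their constant is a maximum of exponentially many inverse norms. For strictly diagonally dominant (SDD) blocks with positive diagonals and margin $\delta$, they showed that $\alpha(M)\le1/\delta$. Later papers seek upper bounds written in the entries, one matrix class at a time; see [7] for the LCP and [8] for the EVLCP. Zhao and Sun [1] consider *DZ* and *DZ-B* blocks linked by additional inequalities, and ask for such bounds for further classes.

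We ask how close to $\alpha$ this approach can come. Call the number of index symbols in a formula its *width* (Definition 1). The computable bounds of [1, 2] have width at most three, and $\alpha$ itself has width at most $n$. For an absolute constant $c>0$ and all large $n$, we prove the following.

1. No valid formula of width at most $cn$ improves on $1/\delta$ at a certain pair of SDD blocks with $\alpha\le304$, or at a certain pair of $B$-matrices with $\alpha\le617$ (Theorems 3 and 5). For blocks with a common scaling vector, the least worst-case overestimation factor therefore has the order of a condition number $\kappa$. Width two already attains this order.
2. No formula of width at most $cn$ decides the row W-property for two *DZ* blocks or two *DZ-B* blocks, and none recognizes $P$-matrices (Theorems 4 and 5, Corollary 2).
3. The LCP behaves differently. If $A$ has positive diagonal and becomes SDD under a column scaling with $s$ distinct values, then $s+1$ inverse norms give a bound between $\alpha$ and $2^{s+1}\alpha^s$. For formulas of width at most $n/\log^3n$, the exponent must grow linearly in $s$, and it exceeds one for *DZ* matrices (Theorems 6 and 7).

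The lower bounds in item 1 pass to every class containing the SDD matrices with positive diagonal or the $B$-matrices. Our formulas cannot use the numbering of the indices. To cover bounds that do, we also obtain lower bounds for polynomial-time algorithms, assuming $\mathrm P\ne\mathrm{NP}$. Finally, for Toeplitz blocks on a square grid, no algorithm decides whether there is an error constant independent of the grid size (Theorem 8).

The closest earlier results concern general matrices and need a complexity assumption. Coxson [9] proved that recognizing $P$-matrices is coNP-complete. Zamani and Hladík [10] proved that the analogous constant for absolute value equations is NP-hard to compute exactly. Our notion of formula follows the aggregate logics of [14], which were applied to matrix expressions in [15]. The use of parity equations against such formulas goes back to Cai, Fürer and Immerman [12], and the version with a satisfiability gap is due to Atserias and Dawar [13]. Encoding satisfiability by two closed classes of a controlled Markov chain is an idea of Tsitsiklis [11]. Our construction turns the gap into a bound on all the relevant inverses that is independent of $n$ and $\delta$.

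Section 2 collects definitions and known facts, and Sect. 3 contains the construction. Sections 4 and 5 treat *DZ* and *DZ-B* blocks. Section 6 deals with the LCP and Sect. 7 with Toeplitz blocks. Section 8 concludes.

## 2 Preliminaries

Throughout, $\|\cdot\|$ is the infinity norm, $N=\{1,\dots,n\}$, $e$ is the vector of ones, and $e_i$ is the $i$th unit vector. For $A=(a_{ij})$ put $r_i(A)=\sum_{j\ne i}|a_{ij}|$. The matrix is SDD if its *margin* $\min_i(|a_{ii}|-r_i(A))$ is positive. Its comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. A $Z$-matrix has no positive off-diagonal entry.

A *mixture* of $M$ is a matrix $\sum_lD_lM_l$, where the $D_l$ are nonnegative diagonal matrices with sum $I$. It is a *representative* if each row is taken from a single block.

**Theorem 1** ([3, 4, 6]) *The* EVLCP$(M,q)$ *has a unique solution $x^*$ for every $q$ if and only if every mixture of $M$ is nonsingular (the row W-property). In that case, for all $x$,*
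$$\|x-x^*\|\le\alpha(M)\|r(x)\|,\qquad \alpha(M):=\max\{\|R^{-1}\|: R\text{ is a mixture of }M\}.\tag{1}$$

The determinant is affine in each row. Hence the row W-property holds exactly when the determinants of all representatives are nonzero and have the same sign. The next lemma is a standard vertex argument; compare [10, Proposition 2.3].

**Lemma 1** *The maximum in (1) is attained at a representative, and no smaller constant is valid for all $q$ and $x$.*

*Proof* Both $\det R$ and $\operatorname{adj}R$ are affine in row $i$, and $\det R$ has constant sign. So $R^{-1}$ is a convex combination of the inverses obtained by taking row $i$ from a single block. Repeat this for each $i$.

Given a representative $R$ and a vector $x$, let $(q_l)_i$ be zero for the block chosen in row $i$, and large and positive otherwise. Then $x^*=0$ and $r(x)=Rx$. □

In particular, $\alpha(M)$ equals the constant $\alpha_\infty(M)$ of [1, 2], which is a maximum over a set of mixtures containing all representatives.

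We call $Z$-matrices $A_0,\dots,A_k$ *compatible* if some $w_0>0$ satisfies $A_lw_0>0$ for all $l$. Every mixture is then a nonsingular $M$-matrix and has a nonnegative inverse. The following fact is standard in Markov decision theory [16].

**Lemma 2** *Let $A_0,\dots,A_k$ be compatible, with diagonal parts $\Lambda_l$, and let $b_l\in\mathbb R^n$. The iteration*
$$v\mapsto\max_l\Lambda_l^{-1}\big((\Lambda_l-A_l)v+b_l\big)$$
*converges to a vector $v[b_l]$. We have $v[b_l]\ge(\sum D_lA_l)^{-1}\sum D_lb_l$ for every mixture, with equality for some representative.*

*Proof* The map is a contraction in the norm $\max_i|v_i|/(w_0)_i$. Its fixed point satisfies $A_lv\ge b_l$ for all $l$, with equality in each row for some $l$. □

Thus $v[b_l]$ is the least solution of the inequalities $A_lv\ge b_l$, and it can also be found by linear programming.

**Definition 1** Fix $n$, $k$ and index symbols $i_1,\dots,i_p$ ranging over $N$. The *formulas of width at most $p$* are generated by three rules.

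* (F1) The entries $(M_l)_{i_ai_b}$ and $I_{i_ai_b}$ are formulas.
* (F2) Any real-valued function of finitely or countably many formulas is a formula.
* (F3) If $F$ is a formula and $g:\mathbb R^n\to\mathbb R$ is symmetric, then $g(F|_{i_a=1},\dots,F|_{i_a=n})$ is a formula, in which $i_a$ is no longer free.

Symbols may be reused. A formula with no free symbol is *closed* and defines a number $F(M)$. It is a *valid bound* on a class of block matrices if $F(M)\ge\alpha(M)$ on that class.

Rule (F2) includes case distinctions and limits. Rule (F3) includes sums, products, maxima and minima. The length is unrestricted, and a different formula may be used for each $n$.

Matrix products and traces need three symbols. Hence so do characteristic polynomials, spectral radii and, by the Cayley–Hamilton theorem, inverses. The bounds in [2, Theorems 4.3 and 4.4] and [1, Theorems 6 and 7] therefore have width at most three. Width $n$ suffices for $\alpha$: apply $\alpha$ to the entries $(M_l)_{i_ai_b}$ and maximize over distinct $i_1,\dots,i_n$. Expressions involving a comparison $j<i$, as in the definition of Nekrasov matrices, are not formulas in this sense.

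A *literal* is a pair $(j,a)$ with $a\in\mathbb F_2$, read as "$z_j=a$". Its negation is $(j,a+1)$. A *clause* is an ordered triple of literals, and it is satisfied if at least one of them is true. We call a list of clauses *far* if every assignment falsifies at least one tenth of them.

**Theorem 2** (Håstad [17]) *It is NP-hard to distinguish satisfiable lists of clauses from far ones.*

## 3 Matrices that formulas of small width cannot distinguish

Let $\varphi$ be a list of clauses in $\nu$ variables. Each clause $(\lambda_1,\lambda_2,\lambda_3)$ gives one *positive triple*, namely itself, and three *negative triples* $(\lambda_a,\bar\lambda_a,\bar\lambda_a)$, $a=1,2,3$. Here the bar denotes negation, and repeated triples are kept separate. Each triple $t=(\mu_1,\mu_2,\mu_3)$ gives three indices $t,t',t''$.

The index set $V$ has five layers:
$$V_0=\{T_+,T_-\},\quad V_1=\{U_+,U_-\},\quad V_2=\{t\},\quad V_3=\{t',t''\},\quad V_4.$$
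The layer $V_4$ consists of the $2\nu$ literals and any desired number of spare indices. Define stochastic matrices $P_0,P_1$ on $V$ by the following table.

| $v$ | $(P_0x)_v$ | $(P_1x)_v$ |
|---|---|---|
| $T_\pm$ | $x_{U_\pm}$ | the same |
| $U_+$ | mean of $x_t$ over positive triples | the same |
| $U_-$ | mean of $x_t$ over negative triples | the same |
| $t$ | $x_{t'}$ | $x_{t''}$ |
| $t'$ | $x_{\mu_1}$ | $x_{\mu_2}$ |
| $t''$ | $x_{\mu_3}$ | the same |
| $v\in V_4$ | $x_{T_-}$ | $x_{T_+}$ |

Let $Q_l$ agree with $P_l$, except that
$$(Q_lx)_{T_\pm}=\pm\tfrac12(x_{U_+}-x_{U_-}).$$
In all four matrices, the rows in $V_h$ are supported in $V_{h+1}$, with $h$ taken modulo 5. Put
$$|x|_T=\max(|x_{T_+}|,|x_{T_-}|),\qquad\theta=59/60.$$

**Proposition 1**

(a) *Let $\varphi$ be satisfiable. There are representatives $P$ of $(P_0,P_1)$ and $Q$ of $(Q_0,Q_1)$, and a vector $\xi\in\{\pm1\}^V$ with $\xi_{T_\pm}=\pm1$, such that $P\xi=Q\xi=\xi$. Moreover, for all $x$,*
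$$(P^5x)_{T_\pm}=x_{T_\pm},\qquad (Q^5x)_{T_\pm}=\pm\tfrac12(x_{T_+}-x_{T_-}).\tag{2}$$

(b) *Let $\varphi$ be far. For all mixtures $P$ of $(P_0,P_1,0)$ and $Q$ of $(Q_0,Q_1,0)$, and all $x$,*
$$|(P^5x)_{T_+}-(P^5x)_{T_-}|\le2\theta|x|_T,\qquad |Q^5x|_T\le\theta|x|_T.\tag{3}$$

*Proof* (a) Fix a satisfying assignment and put $\xi_{T_\pm}=\xi_{U_\pm}=\pm1$. At true literals choose block 1 and put $\xi=1$. Elsewhere in $V_4$ choose block 0 and put $\xi=-1$.

In $V_3$, and then in $V_2$, choose the option with the larger value if the triple is positive, and the smaller value if it is negative. Let $\xi$ take the chosen value. Every positive triple contains a true literal and every negative triple contains a false one. So $\xi_t=1$ for the former and $\xi_t=-1$ for the latter, which gives $P\xi=Q\xi=\xi$.

Since $P$ is stochastic, $P_{uv}>0$ implies $\xi_u=\xi_v$. The layer structure now gives $(P^4x)_{U_\pm}=(Q^4x)_{U_\pm}=x_{T_\pm}$, and (2) follows.

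(b) Assume $|x|_T\le1$, and let $P$ and $Q$ have the same weights. The numbers $y_\lambda=(Px)_\lambda$, indexed by the literals, lie in $[-1,1]$. Define
$$\Phi_+(y)=\operatorname*{mean}_{t\text{ positive}}\max(0,y_{\mu_1},y_{\mu_2},y_{\mu_3}),\qquad
\Phi_-(y)=\operatorname*{mean}_{t\text{ negative}}\max(0,-y_{\mu_1},-y_{\mu_2},-y_{\mu_3}).$$
By the table, both $\pm(P^4x)_{U_\pm}$ and $\pm(P^5x)_{T_\pm}$ are at most $\Phi_\pm(y)$.

We claim that $\Phi_++\Phi_-\le2\theta$. By convexity we may assume that every $y_\lambda$ is $\pm1$. Let $\mu$ be the fraction of negative triples whose literals all have value 1, so that $\Phi_-=1-\mu$. Set $z_j=1$ exactly when $y_{(j,1)}=1$. If a clause contains $\lambda$ with $y_\lambda=1$, then either $z$ satisfies it or $y_{\bar\lambda}=1$. The latter case concerns a fraction at most $3\mu$ of the clauses. Thus $\Phi_+\le\min(1,\frac9{10}+3\mu)$, and
$$\Phi_++\Phi_-\le1+\min\big(1-\mu,\tfrac9{10}+2\mu\big)\le\tfrac{59}{30}=2\theta.$$

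Applying this to $x$ and $-x$ proves the first inequality in (3). It also gives $|(P^4x)_{U_+}-(P^4x)_{U_-}|\le2\theta$, which proves the second. □

We say that a block matrix $M(\varphi)$ is *derived* from $\varphi$ if two conditions hold. First, its index set consists of labelled copies of $V$ and possibly some individually labelled extra indices. Second, the entry $(M_l)_{uv}$ is determined by:

* $l$ and the labels of $u$ and $v$;
* which of $T_\pm,U_\pm$, if any, they are copies of;
* the entries of $I,P_0,P_1$ at the underlying pair of elements of $V$, when there is such a pair.

The labels and the rule may depend on $\varphi$ only through $|V|$. For example, $(Q_0,Q_1)$ is derived from $\varphi$.

The next proof adapts the method of [12, 13], using a closure argument for short sums of equations as in [18].

**Proposition 2** *There is an absolute constant $c>0$ with the following property. For every sufficiently large prescribed value of $|V|$, there are a satisfiable list $\varphi$ and a far list $\varphi'$ such that*
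$$F(M(\varphi))=F(M(\varphi'))$$
*for every derived block matrix and every closed formula $F$ of width at most $c|V|$.*

*Proof* **Step 1: parity equations.** For an absolute $\eta>0$ and all large $\nu$, there are a list $\mathcal E$ of $40\nu$ three-element sets of variables and a vector $b\in\mathbb F_2^{\mathcal E}$ such that:

(i) any $s\le\eta\nu$ members of $\mathcal E$ cover at least $7s/4$ variables;

(ii) every assignment violates at least $2/5$ of the equations $\sum_{j\in\varepsilon}z_j=b_\varepsilon$, $\varepsilon\in\mathcal E$.

To see this, choose the sets independently and uniformly. With $u=\lfloor7s/4\rfloor$, the probability that (i) fails for a given $s\le\nu/2$ is at most
$$\binom{40\nu}{s}\binom{\nu}{u}\Big(\frac u\nu\Big)^{3s}\le\big(C_0(s/\nu)^{1/4}\big)^s,$$
where $C_0$ is absolute. For small $\eta$ and $s\le\eta\nu$ this is at most $4^{-s}$, and these probabilities sum to less than 1. Fix $\mathcal E$ satisfying (i) and choose $b$ uniformly. By Hoeffding's inequality, (ii) fails with probability at most $2^\nu\exp(-0.8\nu)<1$.

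**Step 2: the two lists.** For $\varepsilon=\{j_1<j_2<j_3\}$ and $a\in\mathbb F_2^3$, let $(\varepsilon,a)$ denote the clause $((j_1,a_1),(j_2,a_2),(j_3,a_3))$. Let $\varphi$ consist of the clauses with $a_1+a_2+a_3=0$, and $\varphi'$ of those with $a_1+a_2+a_3=b_\varepsilon$.

An assignment $z$ falsifies $(\varepsilon,a)$ exactly when $a=z|_\varepsilon+(1,1,1)$. So $z=0$ satisfies $\varphi$. Each violated equation falsifies one of its four clauses in $\varphi'$, so $\varphi'$ is far by (ii). Without spare indices, $|V|=1922\nu+4$. Take $\nu$ as large as the prescribed size allows, and add spare indices.

**Step 3: partial assignments.** Put $\rho=\lfloor\eta\nu/2\rfloor$. For $J\subseteq\mathcal E$, let $\partial J$ be the set of variables that occur an odd number of times in $J$, and put $b(J)=\sum_{\varepsilon\in J}b_\varepsilon$. If $|J|\le2\rho$, then by (i) at least $2\cdot\frac74|J|-3|J|$ variables occur exactly once. Hence
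$$|\partial J|\ge|J|/2.\tag{4}$$
For a set $X$ of at most $\rho/2$ variables, let
$$\mathcal J(X)=\{J:|J|\le\rho,\ \partial J\subseteq X\}.$$
By (4), $\mathcal J(X)$ is closed under symmetric difference, and the linear map $\partial$ is injective on it. Call $\sigma\in\mathbb F_2^X$ *admissible* if $\sum_{j\in\partial J}\sigma_j=b(J)$ for all $J\in\mathcal J(X)$. The empty assignment is admissible, and so is every restriction of an admissible assignment.

An admissible $\sigma$ extends admissibly to any $X'\supseteq X$ with $|X'|\le\rho/2$. Indeed, identify sets with their indicator vectors and regard $\sigma$ as a linear functional on $\mathbb F_2^X$. Consider also the functional $\partial J\mapsto b(J)$ on $\partial\mathcal J(X')$. They agree on the intersection of their domains, which is $\partial\mathcal J(X)$. So they have a common linear extension to $\mathbb F_2^{X'}$.

**Step 4: induction on formulas.** The *support* of a literal $(j,a)$ is $\{j\}$. The support of each of the twelve indices of a clause $(\varepsilon,a)$ is $\varepsilon$. All other indices have empty support, and copies inherit supports.

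An admissible $\sigma$ on $X$ satisfies every equation contained in $X$. Therefore the shift $a\mapsto a+\sigma$ defines a bijection $v\mapsto v^\sigma$ from the indices of $M(\varphi)$ supported in $X$ to those of $M(\varphi')$. It fixes the indices of empty support. It preserves supports, labels and the entries of $I,P_0,P_1$, and hence the entries of the derived matrices.

Let $F$ have width $p\le\rho/6$. We claim that
$$F(M(\varphi);v_1,\dots,v_p)=F(M(\varphi');v_1^\sigma,\dots,v_p^\sigma)\tag{5}$$
whenever $\sigma$ is admissible on a set containing the supports of $v_1,\dots,v_p$. We have just checked this for (F1), and (F2) preserves it.

Consider (F3), applied to the symbol $i_a$. Restrict $\sigma$ to the union $X_0$ of the supports of the other $p-1$ indices. For each possible support $Y$, choose an admissible extension $\sigma_Y$ to $X_0\cup Y$; this set has at most $3p\le\rho/2$ elements. Send each index $u$ of support $Y$ to $u^{\sigma_Y}$. This is a bijection between the full index sets. By induction, it matches the arguments of the symmetric function $g$ on the two sides. So (5) holds.

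For closed $F$, (5) is the assertion, since $\rho/6\ge c|V|$ for a suitable $c$. □

From now on, $c$ denotes this constant.

## 4 Global error bounds for the EVLCP of Dashnic–Zusmanovich matrices

**Definition 2** (see [1]) A matrix $A$ is a *DZ* matrix with index $i$ if
$$|a_{ii}|\big(|a_{jj}|-r_j(A)+|a_{ji}|\big)>r_i(A)|a_{ji}|\quad\text{for all }j\ne i.$$

An SDD matrix is a *DZ* matrix with any index. Besides positive diagonals and a sign condition, Zhao and Sun assume that, for a common index $i$, any two blocks $A,B$ satisfy
$$|a_{ii}|\big(|b_{jj}|-r_j(B)+|b_{ji}|\big)>r_i(A)|b_{ji}|\quad\text{for all }j\ne i.\tag{6}$$
There is then a number $\omega$ with $\omega|a_{ii}|>r_i(A)$ and $\omega|b_{ji}|<|b_{jj}|-r_j(B)+|b_{ji}|$ for all blocks $A,B$ and all $j\neq i$. So the comparison matrices are compatible, with $w_0=e+(\omega-1)e_i$.

We first record the standard comparison bound.

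**Proposition 3** *Let the $M_l$ have positive diagonals and compatible comparison matrices $A_l$. Put $w=v[e]$ and $\kappa=\|w\|\max_l\|A_l\|$. Then $M$ has the row W-property and*
$$\alpha(M)\le\|w\|\le\kappa\,\alpha(M).$$
*The bound $\|w\|$ is a formula of width two. It equals $\alpha(M)$ if all blocks are $Z$-matrices.*

*Proof* Every mixture $R$ satisfies $\langle R\rangle w\ge e$. If $j$ maximizes $|x_j|/w_j$, then $|(Rx)_j|\ge|x_j|/w_j$. Hence $\|x\|\le\|w\|\|Rx\|$. The second inequality follows from $\alpha(M)\ge1/\|M_0\|$. The last two statements follow from Lemma 2. □

*Example 1* We use Proposition 3 rather than [1, Theorems 6 and 7], because those estimates do not hold as stated. Take
$$M_0=\begin{pmatrix}1&-0.9\\0&1\end{pmatrix},\qquad M_1=\begin{pmatrix}1&0\\-0.9&1\end{pmatrix}.$$
Their hypotheses hold and both give $3.8$. However, the representative containing both entries $-0.9$ has inverse norm $10$. Proposition 3 gives $\alpha(M)=10$.

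Two positive off-diagonal entries per block are enough to destroy this exactness, for every formula of width at most $cn$.

**Theorem 3** *For $\delta\in(0,1)$, let $\mathcal S_\delta$ be the class of pairs of matrices with unit diagonals, with $r_i=1-\delta$ in every row, and with exactly two positive off-diagonal entries in each block. For all large $n$ and every $\delta$, there are $M,M'\in\mathcal S_\delta$ of order $n$ such that*
$$\alpha(M)=1/\delta,\qquad\alpha(M')\le304,$$
*and $F(M)=F(M')$ for every closed formula $F$ of width at most $cn$.*

*For each rational $\delta<1/304$, it is also NP-hard to distinguish $\alpha=1/\delta$ from $\alpha\le304$ in $\mathcal S_\delta$.*

*Proof* Put $\gamma=1-\delta$ and consider the derived pair
$$M_l(\varphi)=I-\gamma Q_l,\qquad l=0,1.\tag{7}$$
It belongs to $\mathcal S_\delta$, its positive off-diagonal entries being at $(T_+,U_-)$ and $(T_-,U_+)$. Proposition 3 gives $\alpha\le1/\delta$.

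If $\varphi$ is satisfiable, the representative from Proposition 1(a) satisfies $(I-\gamma Q)\xi=\delta\xi$. Hence $\alpha=1/\delta$.

Let $\varphi$ be far, let $Q$ be any mixture of $(Q_0,Q_1)$, and let $(I-\gamma Q)x=f$ with $\|f\|\le1$. Iterating this equation gives
$$\|x-\gamma^hQ^hx\|\le h\qquad(h\ge1).\tag{8}$$
For $h=5$, (3) and (8) yield $|x|_T\le\theta|x|_T+5$, so $|x|_T\le300$. For $v\in V_{5-h}$ with $1\le h\le4$, we have $|(Q^hx)_v|\le|x|_T$. Thus (8) gives $\|x\|\le304$.

The two assertions now follow from Proposition 2 and Theorem 2. □

The pairs (7) satisfy (6), and corresponding entries of the two blocks never have opposite signs. So they meet all hypotheses of [1, Theorem 6].

**Corollary 1** *Let $n$ be large, and let $F$ be a formula of width at most $cn$ that is a valid bound for pairs of SDD blocks with positive diagonals. Then $F$ is unbounded on the pairs with $\alpha\le304$. For each $K>2$, some such pair with $\kappa\le K$ satisfies $F\ge K\alpha/608$.*

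*Proof* We have $F(M')=F(M)\ge1/\delta$ and $\kappa\le2/\delta$. Let $\delta\to0$, or take $\delta=2/K$. □

So the factor $\kappa$ in Proposition 3 is optimal up to an absolute constant. Next we drop the linking condition (6).

**Theorem 4** *Consider pairs of DZ matrices with positive diagonals and a common index. For all large $n$, there are two such pairs $M,M'$ of order $n$ on which all closed formulas of width at most $cn$ agree, and such that:*

* *$M$ has two representatives with determinants of opposite signs;*
* *$M'$ has the row W-property and $\alpha(M')\le360$.*

*Deciding the row W-property for rational pairs of this kind is coNP-complete.*

*Proof* Let $\tau=1/2000$, $\delta=10^{-5}/n$ and $E=e_{T_+}e_{T_+}^{\top}$. Subtract $\tau E$ from block 0 of (7). Column $T_+$ of $Q_0$ is zero, and the other rows of the block remain strictly dominant. Hence both blocks are *DZ* matrices with index $T_+$.

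Every mixture has the form $R-\tau'E$, where $R$ is a mixture of (7) and $0\le\tau'\le\tau$. If $\varphi$ is far, this matrix is nonsingular, with inverse norm at most $304/(1-304\tau)<360$.

Let $\varphi$ be satisfiable, and let $R=I-\gamma Q$ with $Q$ as in Proposition 1(a). The matrices $Q_0$ and $Q_1$ agree in row $T_+$, so both $R$ and $R-\tau E$ are representatives of the new pair. By (2) and the layer structure,
$$(R^{-1})_{T_+T_+}=1+\frac12\sum_{j\ge1}\gamma^{5j}\ge\frac1{10\delta}>\frac1\tau.$$
Therefore $\det(R-\tau E)/\det R=1-\tau(R^{-1})_{T_+T_+}<0$.

Apply Proposition 2 and Theorem 2. The problem is in coNP because one singular representative, or two with determinants of opposite signs, certify failure. □

**Corollary 2** *For all large $n$, there are $A,A'\in\mathbb R^{n\times n}$ on which all closed formulas of width at most $cn$ agree, although $A$ has a negative principal minor and $A'$ is a $P$-matrix with $\|A'\|\le720$ and $\alpha(I,A')\le720$.*

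*Proof* Take $A=M_1M_0^{-1}$ and $A'=M_1'(M_0')^{-1}$ from Theorem 4. The representatives of $(I,A)$ are the matrices $RM_0^{-1}$, where $R$ is a representative of $M$. Their determinants are the principal minors of $A$, and the same holds for $A'$. The norm bounds follow from $\|M_l'\|\le2$. Products and inverses have width three, so a formula of width $p\ge3$ in $A$ is a formula of width $p$ in $M$. □

Consequently, no union of subclasses of the $P$-matrices, each defined by a formula of width at most $cn$, contains $A'$.

## 5 Global error bounds for the EVLCP of Dashnic–Zusmanovich-B matrices

**Definition 3** (see [1, 7]) For a real matrix $(m_{ij})$, put $u_i=\max\{0,m_{ij}:j\ne i\}$ and write the matrix as $B^++ue^\top$. It is a *$B$-matrix* if $B^+$ is SDD with positive diagonal. It is a *DZ-B* matrix if $B^+$ is a *DZ* matrix with positive diagonal.

The usual estimate [1, 7] multiplies a bound for $B^+$ by $n-1$. To match the lower bound, we need an estimate whose overestimation factor depends only on a condition number. The following one applies whenever the parts $B^+$ are compatible, in particular under (6).

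**Proposition 4** *Let $M_l=A_l+u_le^\top$, where the $A_l$ are compatible $Z$-matrices and $u_l\ge0$. Put*
$$w=v[e],\qquad \bar u=\max_l\|u_l\|,\qquad\kappa=\|w\|\big(\max_l\|A_l\|+n\bar u\big),$$
$$t^*=\sup\{t\in\mathbb Q: e^\top v[e-tu_l]\ge t\}.$$
*Then $M$ has the row W-property and*
$$\alpha(M)\le(1+t^*\bar u)\|w\|\le2\kappa\,\alpha(M).\tag{9}$$
*For the splitting of Definition 3, the middle term is a formula of width two.*

*Proof* Write a mixture as $R=A+ue^\top$ and put $G=A^{-1}\ge0$. Since $1+e^\top Gu>0$, the matrix $R$ is nonsingular, and
$$e^\top R^{-1}=\frac{e^\top G}{1+e^\top Gu}\ge0.$$
Thus $t\le e^\top R^{-1}e$ is equivalent to $t\le e^\top G(e-tu)$. By Lemma 2,
$$t^*=\max_Re^\top R^{-1}e\le n\,\alpha(M).$$
If $Rx=f$ and $\|f\|\le1$, then $|e^\top x|\le t^*$. Hence
$$|x|=|G(f-(e^\top x)u)|\le(1+t^*\bar u)w.$$
Finally, $1+t^*\bar u\le(\|M_0\|+n\bar u)\alpha(M)$ and $\|M_0\|\le\|A_0\|+n\bar u$, which proves (9). The splitting and the iteration in Lemma 2 need two symbols, and the supremum is an instance of (F2). □

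By Lemma 2, $t^*$ is also the value of the linear program
$$\min\{t: e^\top v\le t,\ A_lv+tu_l\ge e\text{ for all }l\}.$$
So the bound (9) can be computed in polynomial time.

**Theorem 5** *The following hold for all large $n$.*

(a) *For every $\delta\in(0,1)$, there are two pairs $M,M'$ of $B$-matrices of order $n$, with $\kappa\le3/\delta$ and parts $B^+$ of margin $\delta$, such that*
$$\alpha(M)\ge1/\delta,\qquad\alpha(M')\le617,$$
*and all closed formulas of width at most $cn$ agree on them.*

(b) *There are two pairs $M,M'$ of DZ-B matrices of order $n$ with a common index on which all these formulas agree, although $M$ lacks the row W-property and $M'$ has it, with $\alpha(M')\le900$.*

*With $n$ part of the input, distinguishing the two cases in (a) is NP-hard for each rational $\delta<1/617$. Deciding the row W-property for rational pairs as in (b) is coNP-complete.*

*Proof* (a) Put $\gamma=1-\delta$ and consider the derived pair
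$$M_l(\varphi)=I-\gamma P_l+\tfrac1nee^\top,\qquad l=0,1.\tag{10}$$
Each row of $P_l$ has an off-diagonal zero, so $B_l^+=I-\gamma P_l$. The blocks are therefore $B$-matrices, with $w=e/\delta$ and $\kappa\le3/\delta$.

Let $R$ be the mixture of (10) corresponding to a mixture $P$ of $(P_0,P_1)$. Since $Re=(1+\delta)e$,
$$R^{-1}f=y-\frac{\bar y}{1+\delta}\,e,\qquad\text{where } y=(I-\gamma P)^{-1}f,\quad\bar y=\frac{e^\top y}{n}.\tag{11}$$

If $\varphi$ is satisfiable, take $P$ and $f=\xi$ from Proposition 1(a). Then $y=\xi/\delta$, so two coordinates of $R^{-1}\xi$ differ by $2/\delta$. Hence $\alpha\ge1/\delta$.

Let $\varphi$ be far and $\|f\|\le1$. Then $\|y\|\le1/\delta$ and $\|y-\gamma^hP^hy\|\le h$. Put $\Delta=|y_{T_+}-y_{T_-}|$. Apply (3) to $y-\frac12(y_{T_+}+y_{T_-})e$ and use $Pe=e$. This gives $\Delta\le\theta\Delta+10$, so $\Delta\le600$.

Since $1-\gamma^h\le h\delta$, we also have $\|y-P^hy\|\le2h$. For $v\in V_{5-h}$ with $1\le h\le4$, the number $(P^hy)_v$ lies between $y_{T_+}$ and $y_{T_-}$. Thus any two coordinates of $y$ differ by at most $616$. By (11),
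$$\|R^{-1}f\|\le\|y-\bar ye\|+\delta|\bar y|\le617.$$

(b) Take $\tau,\delta,E$ as in the proof of Theorem 4, and subtract $\tau E$ from block 0 of (10). Column $T_+$ of $P_0$ is zero, so both blocks are *DZ-B* matrices with index $T_+$. If $\varphi$ is far, all mixtures have inverse norm at most $617/(1-617\tau)<900$.

If $\varphi$ is satisfiable, use $P$ from Proposition 1(a) and $f=e_{T_+}$ in (11). By (2) and the layer structure,
$$y_{T_+}=\frac1{1-\gamma^5},\qquad y_{T_-}=0,\qquad0\le y_v\le y_{T_+}\quad(v\in V).$$
Hence $(R^{-1})_{T_+T_+}\ge y_{T_+}/n\ge1/(5n\delta)>1/\tau$. So the representatives $R$ and $R-\tau E$ have determinants of opposite signs.

Proposition 2 and Theorem 2 complete both parts. Membership in coNP follows as in Theorem 4. □

For $K>3$, take $\delta=3/K$. Every formula of width at most $cn$ that is a valid bound for pairs of $B$-matrices then overestimates $\alpha$ by a factor at least $K/1851$ at some pair with $\kappa\le K$. So the factor $2\kappa$ in (9) is optimal up to an absolute constant.

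*Example 2* For the pairs (10), we have $\bar u=1/n$ and $t^*=n/(1+\delta)$. The bound (9) is less than $2/\delta$, whereas the usual estimate gives $(n-1)/\delta$.

## 6 Global error bounds for the LCP of Dashnic–Zusmanovich matrices

By Corollary 1, a valid formula for two SDD blocks can be arbitrarily large while $\alpha$ stays bounded. This can be avoided when one of the two blocks is $I$.

**Theorem 6** *Let $A$ have positive diagonal, and let $\langle A\rangle w>0$ for a positive vector $w$ with distinct values $\omega_1>\dots>\omega_s$. Put $H_0=\emptyset$ and $H_h=\{j:w_j\ge\omega_h\}$. Let $A^{(h)}$ have the rows of $A$ in $H_h$ and the rows of $I$ elsewhere, and put $L=\max_{0\le h\le s}\|(A^{(h)})^{-1}\|$. Then*
$$L\le\alpha(I,A)\le2(1+L)^s-1.\tag{12}$$

*Proof* The pair $(I,A)$ has the row W-property by Proposition 3. The $A^{(h)}$ are representatives, which gives the first inequality.

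We use the following maximum principle: if $y\ne0$ and $j$ maximizes $|y_j|/w_j$, then $(Ay)_j\ne0$. It is immediate from $\langle A\rangle w>0$.

Let $R$ have the rows of $A$ on a set $S$ and those of $I$ elsewhere. Let $Rx=f$ with $\|f\|\le1$, and put $\beta_h=(1+L)^{s-h+1}$. We construct vectors $y^s,\dots,y^0$ with
$$y^h=0\text{ outside }H_h,\qquad Ay^h=0\text{ on }S\cap H_h,\qquad|y^h_j|\le\beta_h\text{ on }H_h\setminus S.\tag{13}$$
The vector $y^s=x-A^{-1}f$ satisfies (13).

Suppose that $y^h$ is given and $h\ge1$. By the maximum principle, $|y^h_j|/w_j\le\beta_h/\omega_h$ for all $j$. Hence $|y_j^h|\le\beta_h$ outside $H_{h-1}$. Let $z^h$ solve $A^{(h-1)}z^h=g$, where $g$ is zero on $H_{h-1}$ and equals $y^h$ elsewhere. Then $\|z^h\|\le L\beta_h$, and $y^{h-1}=y^h-z^h$ satisfies (13).

Since $A^{(0)}=I$, we have $\|z^1\|\le\beta_1$. Also $y^0=0$, so $x=A^{-1}f+\sum_hz^h$. Therefore
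$$\|x\|\le L\sum_{j=0}^{s-1}(1+L)^j+(1+L)^s=2(1+L)^s-1.$$
Lemma 1 completes the proof. □

For an SDD matrix, $s=1$, and the upper bound in (12) is at most $3\alpha$. For a *DZ* matrix, $s\le2$, and it is at most $7\alpha^2$. In the latter case we may let $L$ be the largest inverse norm among $I$, $A$ and the representatives that take exactly one row from one of the two blocks. This gives a formula of width four.

*Example 3* For $0<a<1/2$, the matrix $A=\begin{pmatrix}1&-2\\a&1\end{pmatrix}$ is a *DZ* matrix with $\alpha(I,A)=L=3$. The bound (12) is $31$. The comparison bound of [5] is $3/(1-2a)$, which is unbounded as $a\to1/2$.

The growth of the exponent with $s$ is necessary.

**Theorem 7** *Fix $s\ge2$, $C>0$ and $1\le\beta<1+(s-1)/500$. Suppose that*
$$\alpha(I,A)\le F(A)\le n^C\alpha(I,A)^\beta$$
*for all matrices as in Theorem 6 with $s$ values (for $s=2$, it suffices to assume this for DZ matrices with positive diagonal). Then $F$ cannot be given, for all large $n$, by formulas of width at most $n/\log^3n$. Nor can it be computed in polynomial time, unless $\mathrm P=\mathrm{NP}$.*

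*Proof* Put $d=\lceil\log^2|V|\rceil$ and $K=5^{5d+1}\theta^{-d}$. A *stage* with input index $a$ and output index $a'$ has internal unknowns $x^0,\dots,x^{5d},y^1,\dots,y^{5d}\in\mathbb R^V$. The rows of $A$ belonging to these unknowns and to $a'$ are the linear forms
$$x^0-\tfrac15x_a(e_{T_+}-e_{T_-}),\qquad y^h-\tfrac13(Q_1-Q_0)x^{h-1},$$
$$x^h-\tfrac15Q_0x^{h-1}-\tfrac35y^h,\qquad x_{a'}-Kx^{5d}_{T_+}.$$
Join indices $a_1,\dots,a_s$ by $s-1$ consecutive stages, and let row $a_1$ be $x_{a_1}/K$. The matrix $A$ is derived from $\varphi$ and has order $n=\Theta(|V|\log^2|V|)$.

Each internal row has off-diagonal absolute sum at most $4/5$. Let $w$ equal $(2K)^{j-1}$ at $a_j$ and inside the stage with input $a_j$. Then $\langle A\rangle w>0$, and $w$ has $s$ values. For $s=2$, the matrix $A$ is a *DZ* matrix with index $a_2$.

Consider a representative of $(I,A)$, and first let the right-hand side vanish inside a stage. An internal unknown whose row comes from $I$ is then zero. It follows that
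$$x^h=\tfrac15Q^{(h)}x^{h-1},$$
where $Q^{(h)}$ is a representative of $(Q_0,Q_1,0)$. Every choice of the $Q^{(h)}$ occurs in this way.

If $\varphi$ is satisfiable, choose the rows of the $y^h$ so that each $Q^{(h)}$ is the matrix $Q$ of Proposition 1(a). Take all other rows from $A$, and take the right-hand side $e_{a_1}$. Then $x_{a_1}=K$, and by (2) each stage multiplies its input by $\theta^{-d}$. Since $\log(1/\theta)/\log(5^5/\theta)>1/500$, for large $d$ we get
$$\alpha\ge K\theta^{-d(s-1)}\ge K^{1+(s-1)/500}.$$

Now let $\varphi$ be far, and take any representative and any right-hand side of norm at most 1. Inside a stage, split the solution into the part caused by $x_a$ and the part caused by the internal right-hand side. The second part has norm at most 5, by diagonal dominance. The first has norm at most $|x_a|$.

In a product of five consecutive $Q^{(h)}$, the rows $T_\pm$ use a different layer of rows from each factor. So (3) applies to this product, and the first part satisfies $|x^{5d}|_T\le|x_a|/K$. Thus $|x_{a'}|\le|x_a|+5K+1$. Since $|x_{a_1}|\le K$, we obtain $\alpha\le6sK$.

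As $K$ grows faster than any power of $n$, eventually $n^C(6sK)^\beta<K^{1+(s-1)/500}$. Hence $F$ separates satisfiable lists from far ones. Since $n/\log^3n\le c|V|$ for large $n$, Proposition 2 and Theorem 2 give the two assertions. □

## 7 Global error bounds for the EVLCP of Toeplitz matrices

In a discretization, the blocks come from fixed stencils, and one wants a constant independent of the grid. A *stencil* is a finitely supported function $g:\mathbb Z^2\setminus\{0\}\to\mathbb Q$ with $\sum_u|g(u)|=1$. Given stencils $g_0,\dots,g_k$, define blocks on the grid $\{1,\dots,m\}^2$ by
$$(M^{(m)}_lx)(v)=x(v)-\Big(1-\frac1m\Big)\sum_ug_l(u)\,x(v+u),$$
where $x=0$ outside the grid. These are two-level Toeplitz SDD matrices, and $\alpha(M^{(m)})\le m$.

We use Berger's theorem [19] in its standard binary form: no algorithm decides, for a given set of $\pm1$ patterns on a square window, whether some configuration in $\{\pm1\}^{\mathbb Z^2}$ has all its windows in that set.

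**Theorem 8** *No algorithm decides, given $k$ and the stencils $g_0,\dots,g_k$, whether $\sup_m\alpha(M^{(m)})<\infty$.*

*Proof* Every configuration can be written as $\sigma(v)\sigma(v+(1,0))$ for another configuration $\sigma$. Imposing the given constraints on this product, we may assume that the set $\mathcal A$ of allowed patterns is closed under negation. We may also assume that $\mathcal A\ne\emptyset$ and that the window is $W=\{-a,\dots,a\}^2$ with $a\ge1$. For each $\pi\in\mathcal A$, take the stencil
$$g_\pi(u)=\frac{\pi(0)\pi(u)}{|W|-1},\qquad u\in W\setminus\{0\}.$$

Suppose that an allowed configuration $\sigma$ exists. In row $v$, choose the stencil of the pattern of $\sigma$ at $v$. Write this representative as $I-\gamma Q$ with $\gamma=1-1/m$. Conjugation by $\operatorname{diag}(\sigma)$ turns it into $I-\gamma|Q|$. At a central grid point $v$, we have $(|Q|^he)_v=1$ and $\gamma^h\ge1/2$ for $0\le h\le(m-2)/(2a)$. Hence $\alpha(M^{(m)})\ge(m-2)/(4a)$.

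Conversely, suppose that $\alpha(M^{(m)})$ is unbounded. Then there are $m_j\to\infty$, representatives $R_j$ and vectors $x_j$ with $\|x_j\|=1$ and $\|R_jx_j\|\to0$. Extend $x_j$ by zero and translate it so that $|x_j(0)|=1$. Pass to a subsequence that converges pointwise to some $x$.

If $|x(v)|=1$, then $v$ lies in the translated grid for all large $j$, and some stencil $g_\pi$ is used there infinitely often. Thus $x(v)=\sum_ug_\pi(u)x(v+u)$. Since $|x|\le1$, this forces
$$x(v+u)=x(v)\pi(0)\pi(u)\qquad(u\in W).$$
Starting from $v=0$, we find that $|x|=1$ everywhere and that every window of $x$ is allowed.

So $\alpha(M^{(m)})$ is unbounded exactly when an allowed configuration exists. □

## 8 Conclusions

For compatible *DZ* and *DZ-B* blocks, formulas with two index symbols estimate the optimal error constant within a factor of order $\kappa$. In the worst case, symmetric formulas with as many as $cn$ symbols improve this by at most an absolute constant. Without compatibility, they cannot decide unique solvability for all source vectors. For the LCP with a *DZ* matrix of positive diagonal, a few inverses determine the constant up to squaring.

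These are worst-case statements about constants independent of $q$. They leave room for sharper bounds on particular instances and for bounds that use $q$. The best exponent for the LCP with a *DZ* matrix lies between $1.002$ and $2$. We have not determined it, nor the corresponding exponent for *DZ-B* matrices.
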